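# Gaussian Models Are Least Favorable, up to a Constant, for Mean Prediction in Bounded-Variance GLMs under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax error of predicting the mean response in a canonical generalized linear model (GLM) whose cumulant function has bounded second derivative. For every fixed design and every convex parameter set, this error is at most a universal constant times that of the Gaussian linear model with the same variance bound. We need no lower bound on the curvature, no bound on the parameters and no condition on the design.

For origin-symmetric convex sets, the comparison can be reversed in each nondegenerate family, up to a family-dependent constant and a factor $\sqrt{\log n}$. This factor is sharp for logistic regression, and it disappears when all leverages are $O(1/\log n)$.

The main tool is a structure theorem: the local entropy of a convex set controls its global entropy once a subspace of comparable dimension is projected out. The results are information-theoretic, and we do not give an efficient algorithm.

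## 1 Introduction

Fix a design matrix $M\in\mathbb R^{n\times d}$ with rows $m_1,\dots,m_n$ and a nonempty set $\Theta\subseteq\mathbb R^d$. For an unknown $\theta\in\Theta$, we observe $X\in\mathbb R^n$ with density

$$f(x;\theta)=\prod_{i=1}^n \exp\left(\frac{x_i\langle m_i,\theta\rangle-\Phi(\langle m_i,\theta\rangle)}{s}\right) \tag{1}$$

relative to the $n$-fold product of a base measure on $\mathbb R$. The dispersion $s>0$ is known, and the cumulant function $\Phi$ is finite on $\mathbb R$. The response $X_i$ has mean $\Phi'(\langle m_i,\theta\rangle)$ and variance $s\Phi''(\langle m_i,\theta\rangle)$.

The prediction risk of linear regression extends to (1) in two ways. Scalar functions act on vectors coordinatewise.

1. **Natural-parameter risk:**
$$R^{\rm nat}_\Phi(M,\Theta):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\frac1n\mathbb E\|M\hat\theta-M\theta\|^2 .$$

2. **Mean risk:**
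$$R^{\rm mean}_\Phi(M,\Theta):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\frac1n\mathbb E\|\Phi'(M\hat\theta)-\Phi'(M\theta)\|^2 .$$

Lee and Courtade [1] bound the first risk from below for arbitrary designs, assuming only that $\Phi''$ is bounded above. No matching upper bound can hold under this assumption. In unconstrained logistic regression with $M\ne0$, for instance, the first risk is infinite.

The second risk is the excess squared error in predicting a fresh copy of $X$. We show that the same one-sided assumption bounds it from above by the Gaussian risk, for every design and every convex constraint.

### 1.1 Contributions

1. We prove that, up to a universal constant, the Gaussian model has the largest mean risk among GLMs with a given dispersion and curvature bound. The comparison holds separately for each design and each convex set.

2. We prove a structure theorem for convex sets whose covering numbers grow slowly. It expresses the Gaussian minimax risk over a convex set, up to constants, through one dimension and one ordinary covering number.

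3. For symmetric convex sets, we bound how much easier a fixed GLM can be than the Gaussian model. For logistic regression, the largest possible ratio has order $\sqrt{\log n}$.

## 2 Main Results and Discussion

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ are positive universal constants that may change between occurrences. Norms are Euclidean unless indicated, and $B$ is the closed unit ball. We write $\mathsf N(K,\varepsilon)$ for the least number of balls of radius $\varepsilon$, with arbitrary centers, that cover $K$. For a subspace $V$, $\Pi_V$ is the orthogonal projection onto $V$, and $K/V:=\Pi_{V^\perp}K$.

**Assumption.** There is $L>0$ such that $\Phi''\le L$ on $\mathbb R$.

This includes logistic, binomial and Gaussian regression, but excludes Poisson regression. Put $\sigma^2:=s/L$, and let $R_G(M,\Theta)$ be the natural-parameter risk in the Gaussian linear model

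$$Y=M\theta+\sigma Z,\qquad Z\sim\mathcal N(0,\mathrm I_n).$$

The Gaussian member of our class has $\Phi(t)=Lt^2/2$, and its mean risk equals $L^2R_G$. For $K\subseteq\mathbb R^n$, define

$$\kappa(K):=\inf_{V,\ \varepsilon>0}\left\{\dim V+\log \mathsf N(K/V,\varepsilon)+\varepsilon^2\right\}, \tag{2}$$

where $V$ ranges over linear subspaces.

**Theorem 1.** *Suppose $\Phi''\le L$. For every design $M$ and every convex set $\Theta$, bounded or not,*

$$\frac1{L^2}R^{\rm mean}_\Phi(M,\Theta)\ \lesssim\ R_G(M,\Theta)\ \asymp\ \frac{\sigma^2}{n}\,\kappa\!\left(\frac{M\Theta}{\sigma}\right)\ \lesssim\ R^{\rm nat}_\Phi(M,\Theta). \tag{3}$$

The first two relations are the new ones. The comparison $R_G\lesssim R^{\rm nat}_\Phi$ also follows from [3] and Fano's inequality.

Theorem 1 rests on the following geometric statement, whose constants do not depend on the ambient dimension.

**Theorem 2.** *Let $K\subset\mathbb R^n$ be compact and convex, and suppose that $\mathsf N(K,\delta)\le e^h\,\mathsf N(K,32\delta)$. Then there is a subspace $V$ with*

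$$\dim V\le Ch,\qquad \log\mathsf N(K/V,16\delta)\le Ch .$$

The hypothesis concerns only five consecutive dyadic scales. The conclusion says that, apart from a total entropy of $O(h)$, the entropy at all larger scales comes from a single subspace.

The next result reverses the first inequality in (3). Let $\ell(M)\in[0,1]$ be the largest leverage, that is, the largest diagonal entry of the projection onto the column space of $M$.

**Theorem 3.** *Suppose $\Phi''\le L$. If $\Theta$ is convex and $\Theta=-\Theta$, then for every design $M$,*

$$R^{\rm mean}_\Phi(M,\Theta)\ \gtrsim\ \frac{\Phi''(0)^2}{\sqrt{1+\ell(M)\log(en)}}\;R_G(M,\Theta).$$

For logistic regression we may take $L=\Phi''(0)=1/4$, so the constants in both directions are universal.

**Corollary 4** (Unions and sparsity). *Suppose $\Phi''\le L$. If $\Theta$ is a union of $m\ge2$ convex sets $\Theta_j$, then*

$$R^{\rm mean}_\Phi(M,\Theta)\lesssim L^2\max_jR_G(M,\Theta_j)+\frac{sL\log m}{n}.$$

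*In particular, for $1\le k\le d$, the mean risk over $\{\|\theta\|_0\le k\}$ is at most $\frac{CsL}{n}\min\{k\log(ed/k),\operatorname{rank}M\}$.*

**Remark 5** (Sharpness of Theorem 3). Take logistic regression with $M=\mathrm I_n$ and $\Theta=\{\|\theta\|_1\le\sqrt{\log n}\}$. Fano's inequality on the points $\sqrt{\log n}\,e_i$ gives $nR_G\gtrsim\log n$. Since $(\Phi'(t)-\frac12)^2\le|t|/8$, the estimator $\hat\theta=0$ gives $nR^{\rm mean}_\Phi\le\sqrt{\log n}/8$.

**Remark 6** (Convexity is needed). Take $M=\mathrm I_{2k}$ and $\Theta=\{(x,t(2+x)):x\in\{\pm1\}^k\}$, and let $t\to\infty$. In the Gaussian model the last $k$ coordinates reveal $x$, so $R_G\to0$. In the logistic model they saturate and reveal nothing in the limit, so the mean risk stays bounded away from zero.

**Remark 7** (The Lipschitz property of $\Phi'$ is not enough). Let $m_i=(1,i,i^2)$ and $\Theta=\mathbb R^3$. The logistic mean vectors approximate the indicator of every interval. If these vectors were observed in unit Gaussian noise, Fano's inequality on disjoint intervals of length $c\log n$ would give risk at least of order $(\log n)/n$. Theorem 1 gives $O(1/n)$. Any proof must therefore use the fact that the variance is small where $\Phi'$ is flat.

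### 2.1 Related Work

Lee and Courtade showed that linear models are most favorable among GLMs for estimating $\theta$ on Euclidean balls [2], and then obtained design-dependent lower bounds for prediction [1]. Theorem 1 is the opposite comparison, for the mean risk, under their assumption on $\Phi$.

For the Gaussian model, Neykov [3] determined the minimax risk over convex sets through local entropy, following Le Cam and Birgé. Pathak and Zhivotovskiy [4] relate this rate to Gaussian width. Yang and Barron [5] showed that global entropy suffices for sufficiently rich classes. Zhang [6] combined a projection with a nearest neighbor estimator to attain the risk over $\ell_q$ balls, $q\le1$, within a logarithmic factor; see also [7]. Formula (2) shows that a projection and a global net suffice for every convex set, within a constant.

Three lines of work on non-Gaussian responses are closest to ours.

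- **Bounded natural parameters.** Li, Yi and Neykov [8] determine minimax rates under star-shaped and convex constraints when the natural parameters lie in a fixed box. Their constants depend on the box. Abramovich and Grinshtein [9] treat sparse GLMs with $\Phi''$ bounded on both sides. Theorem 1 needs neither restriction.
- **Bounds through VC dimension.** Baraud and Chen [10] allow unrestricted parameters. For a VC-subgraph class of dimension $D$, they bound a summed squared Hellinger error by a constant times $D(1+\log_+(n/D))$, plus an approximation term. Our bound instead follows the Gaussian risk of the particular design and constraint, with no logarithmic loss.
- **Likelihood ratios.** Chardon, Pathak and Zhivotovskiy [11] study the logistic likelihood ratio for arbitrary designs and unrestricted parameters. This is a different quantity from the minimax risk.

Our proofs borrow several ideas. Theorem 2 is analogous to the weak polynomial Freiman–Ruzsa theorem over $\mathbb Z$ [12], which we do not use. Lemma 10 adapts Ruzsa's covering argument [13]. Lemma 11 combines Maurey's sampling with a net, in the spirit of Milman and Szarek [14], and uses Gaussian smoothing as in the theory of $K$-convexity [15]. Our estimator has the min–max form of a $\rho$-estimator [16]. Its analysis uses the sampling method of Clarkson and Shor [17] and a leverage bound of Cohen et al. [18].

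### 2.2 Application to Gaussian Designs

Leverages depend only on the column space of $M$. The two-sided comparison therefore holds for Gaussian designs of any condition number.

**Proposition 8.** *Suppose $\Phi''\le L$ and $d\log(en)\le n$. Let the rows of $M$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ may be singular. With probability at least $1-1/n$, every convex $\Theta=-\Theta$ satisfies*

$$\Phi''(0)^2R_G(M,\Theta)\lesssim R^{\rm mean}_\Phi(M,\Theta)\lesssim L^2R_G(M,\Theta).$$

*Proof.* The column space lies in a uniformly distributed $d$-dimensional subspace. Concentration on the sphere and a union bound give $\ell(M)\lesssim(d+\log n)/n$ with the stated probability. Apply Theorems 1 and 3. □

For example, if $\Theta$ is the Euclidean ball of radius $r$, truncated series estimators are minimax up to a constant in the Gaussian model [19]. Under the conditions of Proposition 8, the logistic mean risk thus has order

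$$\frac1n\min_{0\le k\le d}\left\{k+r^2\lambda_{k+1}(M^\top M)\right\},$$

uniformly in $r$. Here the eigenvalues are in decreasing order and $\lambda_{d+1}=0$.

## 3 Proofs of Main Theorems

### 3.1 Preliminaries

Replace $X$ by $X/\sqrt{sL}$, and put $\eta=M\theta/\sigma$. This reduces the problem to $s=L=1$, with parameter set $M\Theta/\sigma$. We work in this normalization, drop the factor $1/n$, and write $\mu=\Phi'$ and $v=\Phi''\le1$. Then $\mu$ is nondecreasing and 1-Lipschitz, and

$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\tfrac12\|\eta-\eta'\|^2. \tag{4}$$

The variance bound also controls the tails and the rate at which the variance changes. The proof of the following lemma is in Section 4.1.

**Lemma 9.** *If $\xi$ is the centered response at natural parameter $t$, then $\mathbb E[\xi^2e^{\xi^2/4}]\le Cv(t)$. Moreover, $v(t')\asymp v(t)$ whenever $|t-t'|\le1$.*

We use the following standard facts about a standard Gaussian vector $g$; see [20] for (G2)–(G5).

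- **(G1)** If a random vector $y$, possibly dependent on $g$, takes at most $N$ values, then $\mathbb E\langle g,y\rangle\le\sqrt{2\log N\cdot\mathbb E\|y\|^2}$. This follows by optimizing $t$ in $\mathbb E\max_y(\langle g,y\rangle-t\|y\|^2/2)\le(\log N)/t$.
- **(G2)** *Sudakov's inequality.* For finite $F$, $\varepsilon^2\log\mathsf N(F,\varepsilon)\lesssim(\mathbb E\max_{x\in F}\langle g,x\rangle)^2$.
- **(G3)** *Contraction.* Applying a 2-Lipschitz map to a set $F$ increases $\mathbb E\sup_{x\in F}\langle g,x\rangle$ by a factor of at most 2.
- **(G4)** *Concentration.* If $Z=\sup_{x\in F}\langle g,x\rangle$ and $F\subseteq rB$, then $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2r^2/2$.
- **(G5)** *Dudley's bound.* If a family $\mathcal S$ of index sets has VC dimension at most $k$ and $a_i\ge0$, then $\mathbb E\sup_{S\in\mathcal S}\sum_{i\in S}\sqrt{a_i}g_i\lesssim\sqrt{k\sum_ia_i}$.

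### 3.2 Proof of Theorem 2

Write $H_K(\varepsilon)=\log\mathsf N(K,\varepsilon)$. Let $\mathsf P(K,\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $K$, meaning that all pairwise distances exceed $\varepsilon$. Then

$$\mathsf N(K,\varepsilon)\le\mathsf P(K,\varepsilon)\le\mathsf N(K,\varepsilon/2).$$

We first replace entropy increments by a quantity that behaves well under linear maps. For compact convex $K$, let $S(K,\delta)$ be the logarithm of the least number of translates of

$$\tfrac18(K-K)+\delta B$$

that cover $K$. When $K$ is symmetric, meaning $K=-K$, this set is $\frac14K+\delta B$.

**Lemma 10.** *Let $K$ be compact and convex.*

*(a) If $T$ is linear with operator norm at most $t$, then $S(TK,t\delta)\le S(K,\delta)$.*

*(b) $S(K,\delta)\le H_K(\delta/4)-H_K(8\delta)$.*

*If in addition $K$ is symmetric and $S(K,\delta)\le h$, then:*

*(c) $H_K(\varepsilon)-H_K(2\varepsilon)\le h$ for $\varepsilon\ge2\delta$.*

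*(d) $\log\mathsf P(K\cap rB,\beta r)\le h\lceil\log_2(12/\beta)\rceil$ for $\beta\le1$ and $\beta r\ge8\delta$.*

*Proof.* For (a), apply $T$ to a cover.

For (b), choose a maximal family $x_j\in K$ whose pairwise differences lie outside $\frac18(K-K)+\delta B$. By maximality it yields a cover, so it has at least $e^{S(K,\delta)}$ members. Let $\{y_k\}$ be a largest $8\delta$-separated subset of $K$. The points $\frac89x_j+\frac19y_k$ lie in $K$ and are $(8\delta/9)$-separated. Hence $e^{S(K,\delta)}\mathsf N(K,8\delta)\le\mathsf N(K,4\delta/9)$.

For (c), the set $\frac14K+\delta B$ is covered by $\mathsf N(K,2\varepsilon)$ balls of radius $\varepsilon/2+\delta\le\varepsilon$.

For (d), add a $\beta r$-separated subset of $K\cap rB$ to a $3r$-separated subset of $K$. The sums are distinct and form a $\beta r$-separated subset of $2K$. Thus

$$\log\mathsf P(K\cap rB,\beta r)\le H_K(\beta r/4)-H_K(3r),$$

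and (c) completes the proof. □

The next lemma finds a subspace that accounts for most of the entropy of one local piece of $K$. Its proof is in Section 4.2. Fix $\varepsilon_0=1/128$.

**Lemma 11.** *There is a universal $C_1\ge128$ with the following property. Let $K$ be symmetric, compact and convex, with $S(K,\delta)\le h$ and $h\ge\log2$. Put $r=C_1\delta$. Then some subspace $W$ satisfies*

$$\dim W\le C_1h,\qquad \log\mathsf N\big((K\cap rB)/W,\varepsilon_0r\big)\le h/8 .$$

Projecting out $W$ need not simplify $K$ itself, because a long direction of $K$ may be slightly tilted away from $W$. We handle this by first choosing a nearly optimal linear image of $K$.

**Lemma 12.** *Under the hypotheses of Lemma 11, there is a subspace $V$ with $\dim V\le Ch$ and $S(K/V,C_1\delta)\le h/2$.*

*Proof.* Put $r=C_1\delta$ and $\gamma=1/(4C_1\log128)$. On invertible matrices of operator norm at most one, define

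$$\Psi(A)=H_{AK}(r/32)-\gamma\log|\det A|\ \ge0 .$$

Choose $A$ with $\Psi(A)\le\inf\Psi+h/8$. By polar decomposition, we may take $A$ positive definite. The set $K'=AK$ satisfies $S(K',\delta)\le h$ by Lemma 10(a). We compare $A$ with two competitors.

*Shrinking.* Apply Lemma 11 to $K'$, and put $T=\Pi_{W^\perp}+\varepsilon_0\Pi_W$. The set $T(K'\cap rB)$ is covered by at most $e^{h/8}$ balls of radius $2\varepsilon_0r$. The intersection of $K'$ with any ball of radius $r$ lies in a translate of $2(K'\cap rB)$. Since $4\varepsilon_0=1/32$,

$$H_{TK'}(r/32)\le H_{K'}(r)+h/8.$$

The inequality $\Psi(A)\le\Psi(TA)+h/8$ now gives

$$H_{K'}(r/32)-H_{K'}(r)\le h/4+\gamma\dim W\cdot\log128\le h/2 .$$

By Lemma 10(b), $S(K',r/8)\le h/2$.

*Expanding.* Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at most $1/2$. The matrix $A'=(\mathrm I+\Pi_V)A$ also has norm at most one. By Lemma 10(c),

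$$H_{A'K}(r/32)\le H_{K'}(r/64)\le H_{K'}(r/32)+h .$$

The inequality $\Psi(A)\le\Psi(A')+h/8$ therefore gives $\gamma\dim V\cdot\log2\le9h/8$.

Finally, $K/V=\Pi_{V^\perp}A^{-1}K'$, and $\Pi_{V^\perp}A^{-1}$ has norm at most 2. Lemma 10(a) gives $S(K/V,r)\le h/2$. □

*Proof of Theorem 2.* Lemma 10(b) gives $S(K,4\delta)\le h$. Taking differences in the corresponding cover, the symmetric set $K_0=K-K$ satisfies $S(K_0,8\delta)\le2h$.

Put $\delta_j=8C_1^j\delta$ and $h_j=2^{1-j}h$. While $h_j\ge\log2$, apply Lemma 12 to $K_j$ inside the orthogonal complement of the subspaces already removed. This gives $K_{j+1}=K_j/V_j$, with

$$\dim V_j\le Ch_j,\qquad S(K_{j+1},\delta_{j+1})\le h_{j+1}.$$

Let $J$ be the first index with $h_J<\log2$, and let $V=\bigoplus_{j<J}V_j$. Then $\dim V\le Ch$ and $K_J=K_0/V$.

Covering numbers are integers, so $S(K_J,\delta_J)=0$. It follows that $\operatorname{diam}K_J\le\frac14\operatorname{diam}K_J+2\delta_J$. By symmetry, $H_{K_J}(2\delta_J)=0$.

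The set $K_J$ is a projection of each $K_j$, so $S(K_J,\delta_j)\le h_j$ for all $j\le J$. Summing Lemma 10(c) over scales yields

$$H_{K_J}(16\delta)\le\lceil\log_2C_1\rceil\sum_{j<J}h_j\le Ch.$$

Since $K$ lies in a translate of $K_0$, the theorem follows. □

### 3.3 Proofs of Theorem 1 and Corollary 4

Let $\mathcal R(K)$ be the supremum, over finitely supported priors on $K$, of the Bayes risk for the loss $\|\hat\eta-\eta\|^2$.

**Lemma 13.** *For every convex $K$ and every GLM with $v\le1$, we have $\kappa(K)\lesssim\mathcal R(K)$.*

*Proof.* By convexity and (4), a two-point argument gives $\mathcal R(K)\gtrsim\min\{1,(\operatorname{diam}K)^2\}$. Since $\kappa(K)\le(\operatorname{diam}K)^2$, we may assume that $\operatorname{diam}K>1$ and $\mathcal R(K)<\infty$. Then $h:=\max\{1,\mathcal R(K)\}\lesssim\mathcal R(K)$.

Let $r\ge6\sqrt h$. Suppose a ball of radius $r$ contains $N$ points of $K$ that are $(r/2)$-separated, with $\log N\ge r^2+2\log2$. Under the uniform prior on these points, the mutual information is at most $r^2/2$ by (4). Fano's inequality then gives Bayes risk at least $r^2/32>h$, a contradiction.

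Consequently, every compact convex $K'\subseteq K$ satisfies

$$H_{K'}(r/2)\le H_{K'}(r)+r^2+2\qquad(r\ge6\sqrt h).$$

With $\delta=3\sqrt h$, five applications give $H_{K'}(\delta)-H_{K'}(32\delta)\le Ch$.

Let $K_m$ be the convex hull of the first $m$ points of a countable dense subset of $K$. Theorem 2 provides $V_m$ with $\dim V_m\le Ch$ and $\mathsf P(K_m/V_m,32\delta)\le e^{Ch}$. Along a subsequence, $\Pi_{V_m}$ converges to a projection $\Pi_V$.

A finite $32\delta$-separated subset of $K/V$ can be approximated by one in $K_m/V_m$ for large $m$. Hence $\mathsf N(K/V,32\delta)\le e^{Ch}$, and $\kappa(K)\lesssim h$. □

The upper bound uses the following lemma, proved in Section 4.4.

**Lemma 14.** *Suppose $v\le1$, and let $\mathcal F\subseteq\mathbb R^n$ be a union of $N$ affine subspaces of dimension at most $k$. There is an estimator $\hat\eta$ such that, for every $\eta\in\mathbb R^n$,*

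$$\mathbb E_\eta\|\mu(\hat\eta)-\mu(\eta)\|^2\lesssim1+k+\log N+\operatorname{dist}(\eta,\mathcal F)^2 .$$

*Proof of Theorem 1.* Put $K=M\Theta/\sigma$. Lemma 13 bounds the natural-parameter risk below by $c\kappa(K)$ in every GLM under consideration, including the Gaussian one.

For the upper bound, take $V$ and $\varepsilon$ with $N=\mathsf N(K/V,\varepsilon)<\infty$. Every point of $K$ is within $\varepsilon$ of a fixed union of $N$ translates of $V$. Lemma 14 gives mean risk at most

$$C(\dim V+\log N+\varepsilon^2).$$

The additive 1 has been absorbed, unless $\dim V=0$ and $N=1$. In that case a constant estimator has risk at most $\varepsilon^2$.

To return to the original parameter, choose $\hat\theta$ from a countable dense subset of $\Theta$ so that its mean vector is nearly closest to $\mu(\hat\eta)$. This at most doubles the error, up to an arbitrarily small slack. The mean risk is therefore $O(\kappa(K))$. The case $\mu(t)=t$ gives the upper bound on $R_G$. □

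*Proof of Corollary 4.* Choose a nearly optimal union of affine subspaces for each $\Theta_j$, and apply Lemma 14 to the union of them all. For sparse vectors, use either the $\binom dk$ spans of $k$ columns or the whole column space. □

### 3.4 Proof of Theorem 3

Put $K=M\Theta/\sigma$, $\ell=\ell(M)$ and $\nu=\min_{|t|\le1}v(t)$. Lemma 9 gives $\nu\asymp v(0)$. We must show that the mean risk is at least $c\nu^2\kappa(K)/\sqrt{1+\ell\log(en)}$.

If $\kappa(K)$ is bounded by a universal constant, choose $x\in K\cap B$ with $\|x\|^2\gtrsim\kappa(K)$. Testing $x$ against $-x$ gives the claim.

Otherwise, Lemma 13 provides a finitely supported prior whose Gaussian Bayes risk is $2b$, with $b\ge\max\{1,c\kappa(K)\}$. We turn it into a prior with few large coordinates.

**A sub-Gaussian vector in $K$.** Draw $\eta$ from this prior and set $Y=\eta+g$. Let $\eta'$ be a conditionally independent draw from the posterior, and put $x=(\eta-\eta')/2$. Then $x\in K$, its law is symmetric, and $\mathbb E\|x\|^2=b$.

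The vector $g'=Y-\eta'$ is also standard Gaussian, and $x=(g'-g)/2$. By convexity,

$$\mathbb Ee^{\langle t,x\rangle}\le e^{\|t\|^2/2}\qquad\text{for all }t\in\mathbb R^n. \tag{5}$$

Since $x$ lies in the column space of $M$, each $x_i$ is sub-Gaussian with variance proxy $\ell$. Splitting at $x_i^2=C\ell\log(en)$ and using $b\ge1$, we obtain

$$\mathbb Ex_i^2\le1,\qquad \sum_i\mathbb Ex_i^4\le C\ell\log(en)\,b.$$

**Averaging.** Let $z\in K$ be the average of $m$ independent copies of $x$, where $m=\lceil C'\sqrt{1+\ell\log(en)}\rceil$ and $C'$ is a large universal constant. Then

$$\mathbb E\|z\|^2=\frac bm,\qquad \sum_i\mathbb Ez_i^4\le\frac{3b}{m^2}+\frac{C\ell\log(en)\,b}{m^3}\le\frac b{32m}. \tag{6}$$

Use the law of $z$ as the prior in the GLM. By (4), $I(z;X)\le b/(2m)$. By (5), $z$ is sub-Gaussian with variance proxy $1/m$. The Donsker–Varadhan inequality, applied to the posterior, therefore gives

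$$\mathbb E\big\|\mathbb E[z\mid X]\big\|^2\le\frac2mI(z;X)\le\frac b{2m}.$$

A conditionally independent posterior draw $z'$ thus satisfies $\mathbb E\|z-z'\|^2\ge b/m$.

When $\max(|z_i|,|z_i'|)>1$, we have $(z_i-z_i')^2\le4(z_i^4+z_i'^4)$. By (6), such coordinates contribute at most $b/(4m)$ in expectation. On all other coordinates, $|\mu(z_i)-\mu(z_i')|\ge\nu|z_i-z_i'|$. The Bayes mean risk is therefore

$$\tfrac12\mathbb E\|\mu(z)-\mu(z')\|^2\ge\frac{3\nu^2b}{8m}. \qquad\square$$

## Broader Impact

Any known Gaussian prediction rate under a convex constraint now gives an achievable rate for logistic and other bounded-variance models. The guarantees assume a correctly specified canonical GLM and concern the observed design points. Efficient computation remains open, as does the exact logistic rate when the bounds in Theorems 1 and 3 differ.

## 4 Appendix

### 4.1 Proof of Lemma 9

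Write $v=v(t)$ and $\Lambda(u)=\log\mathbb Ee^{u\xi}$, so that $\Lambda''\le1$. Suppose $\mathbb P(\xi>5)>0$. Then $\Lambda'(u_0)=3$ for some $u_0>0$.

Under the law tilted by $u_0$, Chebyshev's inequality puts mass at least $3/4$ on $[1,5]$. Hence

$$\tfrac34\le e^{5u_0-\Lambda(u_0)}\,\mathbb P(\xi\ge1)\le e^{5u_0-\Lambda(u_0)}\,v.$$

For $x\ge5$, Chernoff's bound at $u_0+x-3$ now gives

$$\mathbb P(\xi> x)\le e^{\Lambda(u_0)-u_0x-(x-3)^2/2}\le\tfrac43\,v\,e^{-(x-3)^2/2}.$$

The final bound is trivial if $\mathbb P(\xi>5)=0$, and the lower tail is handled in the same way. Integration proves the moment bound. In particular, $|v'(t)|=|\mathbb E\xi^3|\le Cv(t)$, which implies the second claim. □

### 4.2 Proof of Lemma 11

Rescale so that $r=1$. Let $\rho$ be a small universal constant, chosen below, with $1/\rho$ an integer. We require $C_1\ge8\rho^{-4}$, so that Lemma 10(d) applies for all $\beta\ge\rho^4$.

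Choose a symmetric $(\varepsilon_0/2)$-net $F\subseteq K\cap B$ with $\log|F|\le Ch$. Put $\lambda=\rho/\sqrt h$. We will prove that

$$\min_{0\preceq A\preceq\mathrm I}\left\{\mathbb E\max_{x\in F}\langle g,Ax\rangle+\lambda\operatorname{Tr}(\mathrm I-A)\right\}\le C\rho\log(1/\rho)\sqrt h, \tag{7}$$

with $C$ independent of $\rho$.

**The lemma follows from (7).** Both terms in braces are nonnegative. Take a minimizer $A$, and let $W$ be spanned by its eigenvectors with eigenvalue below $1/2$. Then

$$\dim W\le2\operatorname{Tr}(\mathrm I-A)\le Ch\log(1/\rho).$$

The set $F/W$ is the image of $AF$ under a linear map of norm at most 2. By (G2),

$$\log\mathsf N(F/W,\varepsilon_0/2)\le\log\mathsf N(AF,\varepsilon_0/4)\le C\rho^2\log^2(1/\rho)\,h .$$

Choose $\rho$ so that the right side is at most $h/8$, and then take $C_1$ large. Adding the error of the net proves the lemma.

**Duality.** Let $\mathcal J$ be the convex set of matrices $J=\mathbb E[xg^\top]$, where $x\in F$ is coupled arbitrarily with $g$. By the minimax theorem, the left side of (7) equals

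$$\sup_{J\in\mathcal J}\ \min_{0\preceq A\preceq\mathrm I}\{\operatorname{Tr}(AJ)+\lambda\operatorname{Tr}(\mathrm I-A)\}.$$

Fix $J$, with singular value decomposition $J=\sum_js_jy_jz_j^\top$. Taking $A=\sum_{s_j\le\lambda}y_jy_j^\top$ bounds the inner minimum by

$$m:=\sum_j\min(s_j,\lambda).$$

It remains to bound $m$.

Multiplying $(g,x)$ by an independent random sign leaves $J$ unchanged, so we may assume $\mathbb Ex=0$. Then

$$\mathbb E[x\mid g]=Jg+f_2(g),$$

where $f_2$ has only Hermite components of degree at least two, and $\mathbb E\|f_2\|^2\le1$. Define

$$T=\sum_j\min(1,\lambda/s_j)\,y_jy_j^\top,\qquad \tilde g=\sum_j\langle z_j,g\rangle y_j,$$

with $\lambda/0=\infty$. The matrix $T$ has norm at most one, and $\tilde g$ is standard Gaussian. Moreover,

$$\mathbb E\langle\tilde g,TJg\rangle=m,\qquad \mathbb E\|TJg\|^2\le\lambda m.$$

**Smoothing and sampling.** Let $p=\rho^{-4}$, and take independent standard Gaussian vectors $g_1,\dots,g_p$. Using independent randomness, draw $x_i$ from the conditional law of $x$ at the Gaussian point $\rho g+\sqrt{1-\rho^2}\,g_i$. Put

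$$\bar x=\frac1p\sum_{i=1}^pTx_i .$$

By convexity, $\bar x\in TK\cap B$.

Given $g$, the $x_i$ are independent. Taking their conditional expectation multiplies the Hermite component of degree $j$ by $\rho^j$. Therefore

$$\mathbb E\langle\tilde g,\bar x\rangle=\rho m,\qquad \mathbb E\|\bar x\|^2\le\rho^2\lambda m+\rho^4+\frac1p. \tag{8}$$

By Lemma 10(a) and (d), the set $TK\cap B$ has a $\rho^4$-net with at most $\exp(Ch\log(1/\rho))$ points. Let $q$ be a nearest net point to $\bar x$, with a fixed rule for ties. The error $\bar x-q$ has norm at most $\rho^4$ and takes at most $|F|^p$ values.

Apply (G1) to $q$ and to $\bar x-q$. With (8), this gives

$$\rho m\le C\sqrt{h\log(1/\rho)}\,\big(\rho\sqrt{\lambda m}+\rho^2\big)+C\rho^4\sqrt{ph}.$$

Since $\rho^4\sqrt p=\rho^2$, solving for $m$ yields

$$m\le Ch\lambda\log(1/\rho)+C\rho\sqrt{h\log(1/\rho)}\le C\rho\log(1/\rho)\sqrt h.$$

This proves (7). □

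### 4.3 A Gaussian Bound for Clipped Subspaces

Let $\psi(t)=\max\{-1,\min(t,1)\}$. For a nonnegative random variable $Z$, we write $Z\prec k$ if $\mathbb Ee^{cZ}\le e^{Ck}$. In this notation, the constants may depend on the parameter $\alpha$ below. By the Cauchy–Schwarz inequality, the relation is preserved when two such variables are added.

**Lemma 15.** *Let $W\subseteq\mathbb R^n$ be a subspace of dimension at most $k$, where $k\ge1$, and let $a\in[0,1]^n$. Let each $u_i:\mathbb R\to\mathbb R$ be 2-Lipschitz and monotone on each side of zero. Suppose $|u_i|\le|\psi|+|D_i|$, where $D_i$ is continuous and $D_i(0)=0$. Define*

$$G(w)=\sum_i\sqrt{a_i}\,g_iu_i(w_i),\qquad Q_a(w)=\sum_i\big(a_i\psi(w_i)^2+D_i(w_i)^2\big).$$

*Then, for every $\alpha>0$, $\ \sup_{w\in W}\{G(w)-\alpha Q_a(w)\}\prec k$.*

*Proof.* For $R\ge k$, let $\mathcal B_R=\{w\in W:Q_a(w)\le R\}$. On this set, $\operatorname{Var}G(w)\le2R$. We construct a random piece of $\mathcal B_R$ that has small Gaussian width and contains any given point with probability at least $e^{-k}/2$.

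**Step 1: random pieces.** Put $p=k/(2R)$. Form $\mathcal I\subseteq[n]$ by including each $i$ independently with probability $pa_i$. Write $w_{\mathcal I}$ for the restriction of $w$ to $\mathcal I$, and define

$$\tau_i(\mathcal I)=\sup\{w_i^2:w\in W,\ \|w_{\mathcal I}\|\le1\}\in[0,\infty].$$

For $i\in\mathcal I$, these numbers are the diagonal entries of the projection onto the restriction of $W$. Hence $\sum_{i\in\mathcal I}\tau_i(\mathcal I)\le k$. Rescaling $w$ also shows that

$$\tau_i(\mathcal I\cup\{i\})\ge\frac{\tau_i(\mathcal I)}{1+\tau_i(\mathcal I)}\ge\frac12\min\{1,\tau_i(\mathcal I)\}, \tag{9}$$

where the fraction is read as 1 if $\tau_i(\mathcal I)=\infty$.

Call $\mathcal I$ *good* if $\sum_ia_i\min\{1,\tau_i(\mathcal I)\}\le17R$, and put

$$\mathcal B_{R,\mathcal I}=\{w\in\mathcal B_R:\|w_{\mathcal I}\|^2\le2k\}.$$

Fix $w\in\mathcal B_R$, and let $S=\{i:|w_i|>1\}$. Since $\sum_{i\in S}a_i\le R$ and $p\le1/2$, the set $\mathcal I$ misses $S$ with probability at least $e^{-2pR}=e^{-k}$. Conditionally on that event, $\mathbb E\|w_{\mathcal I}\|^2\le k/2$, and (9) gives

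$$\mathbb E\sum_{i\notin S}a_i\min\{1,\tau_i(\mathcal I)\}\le\frac2p\,\mathbb E\sum_{i\in\mathcal I}\tau_i(\mathcal I)\le4R.$$

Two applications of Markov's inequality yield

$$\mathbb P\big(\mathcal I\text{ is good and }w\in\mathcal B_{R,\mathcal I}\big)\ge\tfrac12e^{-k}. \tag{10}$$

**Step 2: the width of a piece.** Fix a good $\mathcal I$, and let $U=\{i:\tau_i(\mathcal I)>1\}$. Then $\sum_{i\in U}a_i\le17R$. All suprema in this step are over $\mathcal B_{R,\mathcal I}$.

For $i\notin U$, there is a vector $b_i$ such that $w_i=\langle b_i,w_{\mathcal I}\rangle$ on $W$ and $\|b_i\|^2=\tau_i(\mathcal I)$. By (G3),

$$\mathbb E\sup\sum_{i\notin U}\sqrt{a_i}\,g_iu_i(w_i)\le2\sqrt{2k}\;\mathbb E\Big\|\sum_{i\notin U}\sqrt{a_i}\,g_ib_i\Big\|\le C\sqrt{kR}.$$

For $i\in U$, let $\bar u_i$ be $u_i$ clipped to $[-t,t]$, where $t\ge2$. Then

$$\bar u_i=\int_0^t\big(\mathbf 1\{u_i>y\}-\mathbf 1\{u_i<-y\}\big)\,dy .$$

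For fixed $y$, each indicator is determined by the position of $w$ relative to at most two hyperplanes. For $j\ge k$, any $2j$ hyperplanes divide $W$ into at most $(Cj/k)^k$ faces. The resulting families of index sets therefore have VC dimension $O(k)$. By (G5), the clipped terms contribute at most $Ct\sqrt{kR}$.

The remainder $r_i=u_i(w_i)-\bar u_i(w_i)$ satisfies $|r_i|\le|D_i(w_i)|$, and it vanishes unless $|D_i(w_i)|>t/2$. Thus $\|r\|^2\le R$, and $r$ has at most $4R/t^2$ nonzero entries. It follows that $\|r\|_{4/3}\le CR^{3/4}t^{-1/2}$. By Hölder's inequality, the remainder contributes at most

$$CR^{3/4}t^{-1/2}\;\mathbb E\Big(\sum_{i\in U}a_i^2g_i^4\Big)^{1/4}\le CRt^{-1/2}.$$

Taking $t=2(R/k)^{1/3}$, we conclude that

$$\mathbb E\sup_{\mathcal B_{R,\mathcal I}}G\le CR(k/R)^{1/6}. \tag{11}$$

**Step 3: combining the pieces.** By (10), for every realization of $g$ and every $\lambda>0$,

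$$\exp\Big(\lambda\sup_{\mathcal B_R}G\Big)\le2e^k\,\mathbb E_{\mathcal I}\Big[\mathbf 1\{\mathcal I\text{ is good}\}\exp\Big(\lambda\sup_{\mathcal B_{R,\mathcal I}}G\Big)\Big].$$

With (G4) and (11), this gives

$$\log\mathbb E\exp\Big(\lambda\sup_{\mathcal B_R}G\Big)\le2k+C\lambda R(k/R)^{1/6}+\lambda^2R .$$

Let $R_j=2^jk$. If $j\ge0$ is the first index with $w\in\mathcal B_{R_j}$, then $Q_a(w)\ge(R_j-k)/2$. Taking $\lambda=\alpha/4$, we obtain

$$\mathbb Ee^{\lambda\sup_W(G-\alpha Q_a)}\le e^{2k+\lambda\alpha k/2}\sum_{j\ge0}\exp\Big(\lambda2^jk\big(C2^{-j/6}-\alpha/4\big)\Big)\le e^{C(\alpha)k}. \qquad\square$$

### 4.4 Proof of Lemma 14

**The estimator.** For two vectors $\zeta,\zeta'\in\mathbb R^n$, put

$$w=\zeta'-\zeta,\qquad D=\mu(\zeta')-\mu(\zeta),\qquad u=\psi(w)+D,$$

$$\mathsf T(\zeta,\zeta')=\Big\langle u,\ X-\frac{\mu(\zeta)+\mu(\zeta')}2\Big\rangle,\qquad \Delta(\zeta,\zeta')=\langle u,D\rangle .$$

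The statistic $\mathsf T$ is antisymmetric. Each $D_i$ has the sign of $w_i$, and Lemma 9 gives $|D_i|\ge cv(\zeta_i)|\psi(w_i)|$. Hence

$$\Delta(\zeta,\zeta')\ge\|D\|^2+c\sum_iv(\zeta_i)\psi(w_i)^2. \tag{12}$$

Let $\mathcal F_0$ be a countable dense subset of $\mathcal F$, and put $\Upsilon(\zeta)=\sup_{\zeta'\in\mathcal F_0}\mathsf T(\zeta,\zeta')$. Define $\hat\eta$ as the first point of $\mathcal F_0$, in a fixed enumeration, with $\Upsilon(\hat\eta)\le\inf_{\mathcal F_0}\Upsilon+1$.

Fix $\zeta\in\mathcal F_0$, and let

$$Z_*=\sup_{\zeta'\in\mathcal F_0}\{\mathsf T(\zeta,\zeta')+\tfrac14\Delta(\zeta,\zeta')\}.$$

Since $\Upsilon(\zeta)\le Z_*$,

$$\tfrac14\Delta(\zeta,\hat\eta)\le Z_*+\mathsf T(\hat\eta,\zeta)\le2Z_*+1. \tag{13}$$

It remains to bound $\mathbb EZ_*$.

**The approximation error.** Write $e=\eta-\zeta$, $\xi=X-\mu(\eta)$ and $v_i=v(\eta_i)$. With $\zeta$ fixed, regard $D_i$ and $u_i$ as functions of $w_i$. They satisfy the hypotheses of Lemma 15, and

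$$\mathsf T(\zeta,\zeta')=\langle u,\xi\rangle+\langle u,\mu(\eta)-\mu(\zeta)\rangle-\tfrac12\Delta(\zeta,\zeta').$$

We always have $|\mu(\eta_i)-\mu(\zeta_i)|\le|e_i|$. If $|e_i|>1$, this is at most $e_i^2$. If $|e_i|\le1$, Lemma 9 gives the bound $Cv(\zeta_i)|e_i|$. Young's inequality and (12) therefore imply

$$\langle u,\mu(\eta)-\mu(\zeta)\rangle\le\tfrac18\Delta+C\|e\|^2.$$

The same case distinction shows that $v_i\le Cv(\zeta_i)+e_i^2$. Hence $Q_v(w)\le C\Delta+\|e\|^2$, where $Q_v$ is $Q_a$ with weights $a_i=v_i$. For a universal $\alpha>0$, it follows that

$$\mathsf T+\tfrac14\Delta\le\langle u(w),\xi\rangle-\alpha Q_v(w)+C\|e\|^2. \tag{14}$$

The vectors $w=\zeta'-\zeta$ lie in a union of $N$ linear subspaces of dimension at most $k+1$. We claim that, for each such subspace $W$,

$$Z_W:=\sup_{w\in W}\{\langle u(w),\xi\rangle-\alpha Q_v(w)\}\prec k+1. \tag{15}$$

Summing these exponential moments and using (14) gives

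$$\mathbb EZ_*\lesssim1+k+\log N+\|e\|^2.$$

By (12), $\|\mu(\hat\eta)-\mu(\eta)\|^2\le2\Delta(\zeta,\hat\eta)+2\|e\|^2$. The lemma then follows from (13) on optimizing over $\zeta$. We finish by proving (15).

**Reduction to Gaussian noise.** The function $e^{cZ_W}$ is convex in $\xi$. By Jensen's inequality, we may replace $\xi$ by $\chi=\xi-\xi'$, where $\xi'$ is an independent copy. Since $\chi_i^2\le4\max(\xi_i^2,\xi_i'^2)$, Lemma 9 gives

$$\mathbb E[\chi_i^2e^{\chi_i^2/16}]\le Cv_i.$$

Take independent variables $\beta_i\sim\mathrm{Bernoulli}(v_i)$, and set

$$a_i=\max\{\beta_i,\min(\chi_i^2,1)\}.$$

Then $\mathbb Ea_i\le3v_i$. Write $\chi_i=\sqrt{a_i}\,y_i$, with $y_i=0$ when $a_i=0$. Given $a$, the $y_i$ are independent and symmetric.

If $a_i<1$, then $|y_i|\le1$. The event $a_i=1$ has probability at least $v_i$, so $\mathbb E[e^{y_i^2/16}\mid a_i=1]\le C$. In both cases,

$$\mathbb E[(y_i-t)_+\mid a]\le\mathbb E(Cg_i-t)_+\qquad(t\ge0).$$

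For symmetric variables, this is domination in the convex order. We may therefore replace each $y_i$ by $Cg_i$, one coordinate at a time.

The resulting supremum is at most

$$\sup_{w\in W}\Big\{C\,G(w)-\frac\alpha9Q_a(w)\Big\}+\frac\alpha9\sup_{w\in W}\sum_i(a_i-9v_i)\psi(w_i)^2. \tag{16}$$

The first term is $\prec k+1$ by Lemma 15, applied conditionally on $a$.

**The random weights.** Let $a'$ be an independent copy of $a$. Since $3\mathbb Ea_i'\le9v_i$, Jensen's inequality reduces the second supremum in (16) to

$$\sup_{w\in W}\sum_i\big[2(a_i-a_i')-(a_i+a_i')\big]\psi(w_i)^2 .$$

Condition on the unordered pairs $\{a_i,a_i'\}$, and put $\bar a_i=\max(a_i,a_i')$. Then $a_i+a_i'\ge\bar a_i$, and

$$a_i-a_i'=\epsilon_i\sqrt{\bar a_i}\,c_i,$$

where $c_i\in[0,1]$ and the $\epsilon_i$ are independent fair signs.

Each $\epsilon_i$ is dominated in the convex order by $\sqrt{\pi/2}\,g_i$. Apply Lemma 15 with weights $\bar a_i$, functions $u_i=c_i\psi^2$, and $D_i=0$. The second term in (16) is then also $\prec k+1$, which proves (15). □
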